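# Randomized SVD at the Block Krylov Rate without Orthonormalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized algorithms for the rank-$k$ truncated SVD of a sparse $m\times n$ matrix alternate sparse products with dense operations on $m\times k$ blocks. The dense operations control rounding errors, and for very sparse matrices they dominate the flop count. We show that they can be removed entirely. Our algorithm attains the per vector, spectral and Frobenius error bounds of block Krylov iteration in $O(p)$ passes, where $p=L/\sqrt\epsilon$ and $L$ is logarithmic in the dimensions, $1/\epsilon$ and $\sigma_1/\sigma_{k+1}$. It performs $O(pk(\mathrm{nnz}(A)+m+n)+p^3k^3)$ operations on numbers of $O(L)$ bits, and needs no spectral gap. It stabilizes a Chebyshev recurrence by feedback through a sparse random matrix, and learns the feedback from its own shorter runs. We also prove that, under worst-case normwise rounding errors, iterations based on scalar shifts or polynomial filters need $\Omega(1/\sqrt\epsilon)$ orthonormalizations to reach this rate at this precision.

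## 1 Introduction

The cost of a randomized truncated SVD has two parts. One comes from multiplying the matrix $A$ with a block of $l\ge k$ vectors. The other comes from orthonormalizing the block. For instance, $p$ iterations of the dashSVD algorithm of Feng, Yu, Xie and Tang [1] on a square matrix of order $m$ take $O(pl\,\mathrm{nnz}(A)+pml^2)$ flops. The experiments in [1] use $l=150$, while the square sparse matrices tested there have fewer than 40 nonzeros per row. The second term is then the larger one.

This dense term also appears in the algorithms with the best convergence rate. Block Krylov iteration [2] needs only $p=O(\log(m)/\sqrt\epsilon)$ passes, at a cost of
$$O\big(pk\,\mathrm{nnz}(A)+mp^2k^2+p^3k^3\big). \tag{1}$$
In exact arithmetic the middle term is easy to avoid by starting from a sparse random block. In finite precision this fails. A Chebyshev filter of degree $p$ amplifies rounding errors along the leading singular vectors by $e^{\Omega(p)}$. Carrying $\Omega(p)$ bits to compensate cancels the acceleration.

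In this work we remove the dense term while keeping both the Krylov rate and a logarithmic word length. The results are the following.

- We give an algorithm with the guarantees of block Krylov iteration whose cost is (1) without its middle term (Theorem 1). Long vectors are only added, scaled, and multiplied by $A$, by a sparse sketch, or by their transposes. Only $O(k)$ of them are stored.
- We show that the coefficients needed to deflate a Chebyshev recurrence can be predicted from a sketch of its past. A predictor for $d$ steps yields enough data to learn one for $2d$ steps, with no accumulated loss of precision.
- We prove a lower bound for methods that apply scalar polynomial filters between orthonormalizations (Theorem 2). If such a method has total degree $q=o(\log(m)/\epsilon)$, orthonormalizes $r$ times and works with $b$ bits, then $qrb=\Omega(\log^2(m)/\epsilon)$.

Section 2 fixes the setting. Section 3 develops the algorithm, and Section 4 compares its cost with that of other methods and states the lower bound. The two theorems are proved in the appendices.

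### 1.1 Related Work

Randomized subspace iteration is surveyed in [3]. Its dense cost has been reduced by constant factors through less frequent orthonormalization, LU factorization, and eigendecomposition of a Gram matrix [4, 5, 1]. Chebyshev filtering on an interval taken from Ritz values goes back to Rutishauser [6], and dashSVD updates its shift in a related way. Our outer loop uses the same idea.

Musco and Musco [2] introduced the per vector error bound and proved (1) in exact arithmetic. For $k=1$ and the spectral norm, their number of matrix-vector products is optimal [7]. LazySVD [8] reaches the same rate by explicit deflation. Kacham and Woodruff [9] proved that a version of LazySVD works with logarithmic precision, and this is the closest result to Theorem 1. Their algorithm finds the $k$ vectors one after another, and its cost keeps a term of the form $m\cdot\mathrm{poly}(k)$.

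Sketched orthogonalization [10, 11] shortens inner products, and compression [12] shortens the Lanczos basis. Both still form dense combinations of long vectors. Sparse starting blocks avoid such combinations in solvers for linear systems [13, 14], but the word length in [14] grows linearly with the Krylov depth. The instability of Krylov bounds that rely on outlying singular values is discussed in [15, §2.4].

Two of our tools come from other fields. Lemma 3 is a discrete form of the Blagoveshchenskii identity from the boundary control method [16]. The proof of Proposition 2 follows the factorization approach to feedback stabilization [17]. Alternating between identification and controller design is also a known strategy in control [18].

## 2 Preliminary

### 2.1 Accuracy Criteria and Arithmetic

Let $A\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$ and best rank-$k$ approximation $A_k$, where $1\le k<\min(m,n)$. The matrix $M=AA^{\mathrm T}$ has eigenvalues $\lambda_i=\sigma_i^2$ and orthonormal eigenvectors $u_i$. The symbol $\|\cdot\|$ denotes the spectral norm.

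Given $0<\epsilon\le1$, we seek a rank-$k$ factorization $\hat U\hat\Sigma\hat V^{\mathrm T}$ that satisfies the per vector error (PVE) bound
$$\big|\sigma_i^2-\|A^{\mathrm T}\hat u_i\|^2\big|\le\epsilon\,\sigma_{k+1}^2\qquad(i\le k) \tag{2}$$
and the norm bounds
$$\|A-\hat U\hat\Sigma\hat V^{\mathrm T}\|\le(1+\epsilon)\|A-A_k\|,\qquad \|A-\hat U\hat\Sigma\hat V^{\mathrm T}\|_F\le(1+\epsilon)\|A-A_k\|_F. \tag{3}$$
We assume that $\sigma_1\le1$ and that a number $\kappa\ge2$ with $\sigma_{k+1}\ge1/\kappa$ is known. A crude $\kappa$ suffices, since only its logarithm enters the cost. Set
$$l=k+1,\qquad L=\log(mn\kappa/\epsilon),\qquad N=\mathrm{nnz}(A)+m+n,\qquad U=[u_1,\dots,u_l].$$

Two large absolute constants are used. The constant $C_1$ fixes the filter degree. The constant $C_2$, chosen afterwards, fixes the error level $\nu=e^{-C_2L}$. A quantity is called *moderate* if its norm is at most $e^{O(L)}$, where the implied constant may depend on $C_1$ but not on $C_2$. We write $O^*(a)$ for a quantity of norm at most $e^{O(L)}a$, with the same convention.

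Each step of our algorithms may commit an arbitrary error of norm at most $\nu$. We will show that all operands are moderate and that all small linear systems have condition number $O^*(1/\nu)$. Standard backward stable methods [19] then meet this error level with $O(L)$ bits.

### 2.2 A Sparse Starting Block

We use three known facts. The first two concern a fixed $l$-dimensional subspace, and each of the three holds with probability at least $0.998$.

- A CountSketch matrix with $O(l^2)$ rows and one nonzero per column preserves all norms in the subspace within a factor 2 [20].
- A random sparse sign matrix with $O(l\log l)$ rows and $O(\log l)$ nonzeros per column, scaled to have unit columns, does the same [21].
- An $l\times l$ standard Gaussian matrix has smallest singular value $\Omega(l^{-1/2})$ [22].

**Lemma 1.** *There is a random $G\in\mathbb R^{m\times l}$, independent of $A$, such that $G$ and $G^{\mathrm T}$ can be applied to a vector in $O(m+l^2\log l)$ operations. With probability at least $0.99$, the matrix $\Gamma=U^{\mathrm T}G$ is invertible and $\|G\|,\|\Gamma^{-1}\|\le m^{O(1)}$.*

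*Proof.* Let $G=\Pi_1^{\mathrm T}\Pi_2^{\mathrm T}\Omega$, where $\Pi_1,\Pi_2$ are the two sketches and $\Omega$ is Gaussian with $l$ columns. Write $\Pi_2\Pi_1U=\tilde Q\tilde R$ with $\tilde Q$ orthonormal. Then $\sigma_{\min}(\tilde R)\ge1/4$, and $\Gamma=\tilde R^{\mathrm T}(\tilde Q^{\mathrm T}\Omega)$ with a Gaussian second factor. The sketches have norm $m^{O(1)}$, and so does $\Omega$ with probability $0.998$. Rounding the factors to $O(L)$ bits preserves these bounds. ∎

We condition on this event. The rest of the analysis of the algorithm is deterministic.

### 2.3 Chebyshev Filters

For a shift $\tau>0$ let $J=(2/\tau)M-I$, so that $J\succeq-I$. Define the growth rates
$$\gamma_i=\operatorname{arccosh}\max\{1,\,2\lambda_i/\tau-1\},$$
with $\gamma_{m+1}=0$. Let $\chi_j$ be the Chebyshev polynomials of the second kind:
$$\chi_{-1}=0,\qquad\chi_0=1,\qquad\chi_j(\lambda)=2\lambda\chi_{j-1}(\lambda)-\chi_{j-2}(\lambda).$$
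They satisfy $|\chi_j|\le j+1$ on $[-1,1]$, and $\chi_j(\cosh\gamma)=\sum_{a=0}^je^{(j-2a)\gamma}$.

For $d\ge1$ our filter is $W_d=\chi_d(J)+(d+2)I$. If $w_i$ is its eigenvalue at $u_i$, then
$$\|\chi_j(J)u_i\|\le(j+1)e^{j\gamma_i},\qquad e^{d\gamma_i}\le w_i\le(2d+3)e^{d\gamma_i}. \tag{4}$$
In particular $W_d\succeq I$. The block $W_dG$ can be exponentially ill-conditioned. We work instead with
$$Q_d=W_dG\,(G^{\mathrm T}W_dG)^{-1},$$
which has the same range and satisfies $Q_d^{\mathrm T}G=I$.

## 3 Randomized SVD with Predicted Deflation

We first fix a shift $\tau$ and a degree $q\ge2$ that is a power of two, and compute the Ritz pairs of $M$ in $\mathrm{range}(Q_q)$. In Sections 3.1–3.4 we assume that
$$q\ \text{and}\ \|J\|\ \text{are moderate},\qquad q\gamma_{l+1}=O(L). \tag{5}$$
The first $l$ growth rates may be far larger than $\gamma_{l+1}$. Section 3.5 chooses the shifts so that (5) holds.

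### 3.1 The Driven Recurrence

Given *inputs* $c_0,c_1,\dots$ with $l$ rows, define *states* $x_t$ and *readings* $y_t$ by
$$x_t=2Jx_{t-1}-x_{t-2}+Gc_t,\qquad y_t=G^{\mathrm T}x_{t-1}. \tag{6}$$
All sequences vanish at negative times. We call $f_t=\left[\begin{smallmatrix}c_t\\y_t\end{smallmatrix}\right]$ an *exact record*. It has only $2l$ rows.

A sequence $X$ is identified with the formal series $\sum_tX_tz^t$, so products are convolutions. The seminorm $\|X\|_T=\sum_{t<T}\|X_t\|$ is submultiplicative. In this notation (6) reads $x=(I-2zJ+z^2I)^{-1}Gc$ and $y=zG^{\mathrm T}x$. Hence, if $f$ is an exact record with states $x$ and $h$ is any series, then $fh$ is an exact record with states $xh$.

The next lemma says that the states can be recovered stably from the record, and that rounding errors amount to a small change of the record.

**Lemma 2.** *Let $T\le4q$.*

*(a) There is a series $\Psi$, with $\|\Psi\|_T$ moderate and $\Psi_0=[0,\ast]$, such that $zx=\Psi f$ for every exact record. The zero block is the one that multiplies the input.*

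*(b) Suppose $\hat x,\hat c,\hat y$ satisfy both equations of (6) for $t<T$ up to errors of norm at most $\nu$. Then there is an exact record $f$, with states $x$, such that $\|f-\hat f\|_T+\|x-\hat x\|_T=O^*(\nu)$.*

*Proof.* Let $P=I-UU^{\mathrm T}$. By (4) and (5), $\chi_j(J)P$ is moderate for $j\le4q$. Part (a) follows from
$$Px_{t-1}=\sum_{s<t}\chi_{t-1-s}(J)PGc_s,\qquad U^{\mathrm T}x_{t-1}=\Gamma^{-\mathrm T}\big(y_t-G^{\mathrm T}Px_{t-1}\big).$$
For (b), let $e_t$ be the error in the first equation of (6), and take $c_t=\hat c_t+\Gamma^{-1}U^{\mathrm T}e_t$. Then
$$\hat x_t-x_t=\sum_{s\le t}\chi_{t-s}(J)\big(e_s-G\Gamma^{-1}U^{\mathrm T}e_s\big).$$
Each term in parentheses is orthogonal to $U$, so the sum is $O^*(\nu)$. The bound for the readings follows. ∎

Inner products of states can also be computed from records alone.

**Lemma 3.** *For exact records $f,f'$, put $H_{s,t}=x_s^{\mathrm T}x'_t$ and $\phi(a,b)=c_a^{\mathrm T}y'_b-y_a^{\mathrm T}c'_b$. Then*
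$$H_{s,t}=\sum_{a=0}^{s}\sum_{j=0}^{s-a}\phi(a,\ t+1+s-a-2j), \tag{7}$$
$$2x_s^{\mathrm T}Jx'_t=H_{s,t+1}+H_{s,t-1}-y_{s+1}^{\mathrm T}c'_{t+1}. \tag{8}$$

*Proof.* Applying (6) to $2Jx'_t$ gives (8). Applying it to $2Jx_s$ gives
$$2x_s^{\mathrm T}Jx'_t=H_{s+1,t}+H_{s-1,t}-c_{s+1}^{\mathrm T}y'_{t+1}.$$
Therefore, for all integers $s,t$,
$$H_{s+1,t}=H_{s,t+1}+H_{s,t-1}-H_{s-1,t}+\phi(s+1,t+1).$$
Since $H_{s,t}=0$ for $s<0$, induction on $s$ gives (7). ∎

Formula (7) uses $f'$ up to time $s+t+1$. It can therefore be evaluated after a run, but not while $x'_t$ is being computed.

### 3.2 Exact Deflation

Suppose for the moment that products with $Q_d^{\mathrm T}$ were free. We could then choose each input after the first so that $Q_d^{\mathrm T}x_t=0$. This stabilizes the recurrence.

**Proposition 1.** *Let $1\le d\le q$ and $\Theta=I-GQ_d^{\mathrm T}$.*

*(a) The matrices $Q_d$ and $W_d\Theta$ are moderate.*

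*(b) There is an exact record $F^{(d)}$, with first input $I$ and states $X^{(d)}$, such that $Q_d^{\mathrm T}X^{(d)}=I$ as a series. Both $\|F^{(d)}\|_{8d}$ and $\|X^{(d)}\|_{8d}$ are moderate.*

*(c) There is a series $E^{(d)}$, with $E^{(d)}_0=[I,\ast]$ and $\|E^{(d)}\|_d$ moderate, such that $Q_d^{\mathrm T}x=E^{(d)}f$ for every exact record. In particular $E^{(d)}F^{(d)}=I$.*

*Proof.* Write $W=W_d$. In the inner product $x^{\mathrm T}Wx'$, the matrix $\Theta$ is the orthogonal projector onto the complement of $\mathrm{range}(G)$. Hence
$$\|W^{1/2}\Theta x\|\le\|W^{1/2}(x-G\Gamma^{-1}U^{\mathrm T}x)\|.$$
The vector in parentheses is orthogonal to $U$. By (4) and (5), there is a moderate $\beta\ge\max(2,\|J\|)$ with $\|W^{1/2}\Theta\|\le\beta$. It follows that $\|\Theta\|\le\beta$, and that $W\Theta=\Theta^{\mathrm T}W\Theta$ has norm at most $\beta^2$. Also $Q_d^{\mathrm T}=\Gamma^{-1}U^{\mathrm T}(I-\Theta)$. This proves (a).

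For (b), note that $J$ commutes with $W$. So $\Theta J$ is self-adjoint on $\mathrm{range}(\Theta)$ in the same inner product. To bound its spectrum, let $x=\Theta x$ and suppose that $\xi=W^{1/2}x$ is a unit vector. Then
$$W^{1/2}\xi=W\Theta x=\Theta^{\mathrm T}Wx=(W^{1/2}\Theta)^{\mathrm T}\xi,$$
so $\sum_ie^{d\gamma_i}(u_i^{\mathrm T}\xi)^2\le\beta^2$. Split the spectrum at the rate $\gamma=\log(d^2\beta^3)/d$. This gives
$$-1\le x^{\mathrm T}WJx=\xi^{\mathrm T}J\xi\le\cosh\gamma+\beta^3e^{-d\gamma}=\cosh\gamma+d^{-2}\le\cosh(\gamma+2/d).$$

Take the inputs $c_0=I$ and $c_t=-Q_d^{\mathrm T}(2JX_{t-1}-X_{t-2})$ for $t\ge1$. Then $X_0=G$ and $X_t=\Theta(2JX_{t-1}-X_{t-2})$. Since $Q_d^{\mathrm T}\Theta=0$, we have $Q_d^{\mathrm T}X=I$. Since $\Theta G=0$, we have $X_t=\chi_{t-1}(\Theta J)\,2\Theta JG$ for $t\ge1$. Thus
$$\|X_t\|\le\|W^{1/2}X_t\|\le t\,e^{t(\gamma+2/d)}\cdot2\beta^2\|G\|.$$
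This is moderate for $t\le8d$, and then so are the inputs and readings.

For (c), equation (6) and Lemma 2(a) give $x=Gc+(2J-zI)\Psi f$. Take $E^{(d)}=[I,0]+Q_d^{\mathrm T}(2J-zI)\Psi$. ∎

### 3.3 Running with a Predictor

By Proposition 1(c), the deflation coefficients are a convolution of the record up to the present. The series $E^{(d)}$ is unknown, but a rough substitute for its first $d$ coefficients is enough.

Fix a moderate number $K$ such that, for all $d\le q$,
$$\sqrt d\,\Big(1+\sum_{t<d}\|E^{(d)}_t\|_F^2\Big)^{1/2}\le K-1. \tag{9}$$
A *$d$-predictor* is a polynomial $E=\sum_{t<d}E_tz^t$ with coefficients in $\mathbb R^{l\times2l}$ such that
$$E_0=[I,\ast],\qquad\|E\|_d\le K,\qquad\|EF^{(d)}-I\|_d\le\tfrac12.$$
For example, $[I,0]$ is a 1-predictor. Algorithm 1 uses a predictor to steer the recurrence.

**Algorithm 1** $\mathrm{Run}(E,v,T)$

*Input:* predictor $E$, reference series $v$, number of steps $T$
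*Output:* record $f_0,\dots,f_{T-1}$ and last state $x_{T-1}$

1. **for** $t=0,1,\dots,T-1$ **do**
2. $\quad y_t=G^{\mathrm T}x_{t-1}$
3. $\quad c_t=v_t-E_0\left[\begin{smallmatrix}0\\y_t\end{smallmatrix}\right]-\sum_{s\ge1}E_sf_{t-s}$, so that $(Ef)_t=v_t$
4. $\quad x_t=2Jx_{t-1}-x_{t-2}+Gc_t$
5. **end for**

The central observation is that a predictor which is accurate for $d$ steps keeps the run stable for $8d$ steps.

**Proposition 2.** *Let $E$ be a $d$-predictor with $d\le q/2$, and let $T\le8d$. There is an exact record $F$ with states $X$, depending on $E$ but not on $T$, such that the following hold modulo $z^T$.*

*(a) $F$ and $X$ are moderate, $EF=I$, and every exact record satisfies $f=FEf$.*

*(b) For moderate $v$, Algorithm 1 computes $\hat f=Fv+O^*(\nu)$ and $\hat x=Xv+O^*(\nu)$.*

*Proof.* Modulo $z^{8d}$, write $EF^{(d)}=I+\Delta+z^d\Xi$, where $\deg\Delta<d$. Then $\|\Delta\|_d\le1/2$ and $\Xi$ is moderate. The Neumann series gives $\|(I+\Delta)^{-1}\|_{8d}\le2$, and
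$$(EF^{(d)})^{-1}\equiv\sum_{j=0}^{7}\big(-z^d(I+\Delta)^{-1}\Xi\big)^j(I+\Delta)^{-1}\pmod{z^{8d}}.$$
So this inverse is moderate. Put $F=F^{(d)}(EF^{(d)})^{-1}$, which satisfies $EF=I$.

The input part of $F$ has an invertible constant term. Hence every exact record has the form $f=Fh$, and applying $E$ gives $h=Ef$. This proves (a).

For (b), take the exact record $f$ of Lemma 2(b). Step 3 gives $E\hat f=v+O^*(\nu)$, and so $Ef=v+O^*(\nu)$. Now use $f=FEf$ and $x=XEf$. The bound holds for every initial segment of the run with the same constants. By induction on $t$, the operands therefore stay moderate. ∎

### 3.4 Doubling the Degree

Let $E$ be a $(d/2)$-predictor with $2\le d\le q$, and let $F,X$ be as in Proposition 2. Write $F^c$ and $F^y$ for the input and reading parts of $F$. To find a reference series that drives the state to $Q_d$, we solve
$$F^ch\equiv\big(1+(d+2)z^d\big)s\pmod{z^{d+1}},\qquad(F^yh)_{d+1}=I. \tag{10}$$
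The unknowns are $s\in\mathbb R^{l\times l}$ and a polynomial $h$ of degree at most $d$. This is a square linear system of order $l(d+2)$.

**Proposition 3.** *The matrix of (10) has a moderate inverse, and the solution satisfies $(Xh)_d=Q_d$.*

*Proof.* Take any $h,s$, and let $f=Fh$, with inputs $c$ and states $x$. Put
$$\rho=c-\big(1+(d+2)z^d\big)s\ \bmod z^{d+1},\qquad\eta=y_{d+1}=G^{\mathrm T}x_d.$$
It suffices to show that $h$ and $s$ are moderate whenever $\|\rho\|_{d+1}+\|\eta\|\le1$.

From $x_d=\sum_{t\le d}\chi_{d-t}(J)Gc_t$ we obtain
$$x_d=W_d(Gs+a),\qquad a=\sum_{t\le d}W_d^{-1}\chi_{d-t}(J)G\rho_t.$$
By (4), $a$ is moderate. Solving $G^{\mathrm T}x_d=\eta$ gives
$$s=(G^{\mathrm T}W_dG)^{-1}\eta-Q_d^{\mathrm T}a,\qquad x_d=Q_d\eta+W_d\Theta a. \tag{11}$$
We have $G^{\mathrm T}W_dG\succeq\Gamma^{\mathrm T}\Gamma$. With Proposition 1(a), this shows that $s$, $x_d$ and $c_0,\dots,c_d$ are moderate.

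We bound $x_0,\dots,x_{d-1}$ along each eigenvector of $J$, with eigenvalue $\lambda$. If $|\lambda|\le1$, use $|\chi_j(\lambda)|\le j+1$. If $\lambda>1$, regard (6) for $t=1,\dots,d$ as a linear system with boundary values $x_{-1}=0$ and $x_d$. Its matrix is $\mathrm{tridiag}(-1,2\lambda,-1)$, whose eigenvalues are at least $4/(d+1)^2$.

Thus $\|f\|_{d+1}$ is moderate, and so is $h\equiv Ef\pmod{z^{d+1}}$. Finally, $\rho=0$ and $\eta=I$ in (11) give $x_d=Q_d$. ∎

Applying (7) to the records $Fh$ and $F$ now gives $H_t=Q_d^{\mathrm T}X_t$. These are the values that a $d$-predictor should produce from $F$. We fit such a predictor to the computed data by ridge regression:
$$\min_{E'_0=[I,\ast],\ \deg E'<d}\ \sum_{t<d}\|(E'\hat F)_t-\hat H_t\|_F^2+\nu\sum_{t<d}\|E'_t\|_F^2. \tag{12}$$
This leads to Algorithm 2.

**Algorithm 2** Ritz pairs of the filtered block

*Input:* shift $\tau$, degree $q$
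*Output:* $\hat\theta_1\ge\dots\ge\hat\theta_l$ and $\hat U\in\mathbb R^{m\times k}$

1. $E=[I,0]$
2. **for** $d=2,4,\dots,q$ **do**
3. $\quad\hat F=$ record of $\mathrm{Run}(E,I,2d+3)$, where $I$ is the constant series
4. $\quad$Solve (10) with $\hat F$ for $\hat h$, and set $\hat f=\hat F\hat h\bmod z^{2d+3}$
5. $\quad$**if** $d<q$ **then** compute $\hat H_0,\dots,\hat H_{d-1}$ from $(\hat f,\hat F)$ by (7) with $s=d$, and replace $E$ by the solution of (12)
6. **end for**
7. Compute $S_0\approx Q_q^{\mathrm T}Q_q$ and $S_1\approx Q_q^{\mathrm T}MQ_q$ from $(\hat f,\hat f)$ by (7) and (8) with $s=t=q$, using $M=\tfrac\tau2(J+I)$
8. Find $Z$ with $Z^{\mathrm T}S_0Z=I$ and $Z^{\mathrm T}S_1Z=\mathrm{diag}(\hat\theta_1,\dots,\hat\theta_l)$
9. $\hat U=$ last state of $\mathrm{Run}(E,\ \hat hZ(:,1\!:\!k),\ q+1)$

**Proposition 4.** *Let $\theta_1\ge\dots\ge\theta_l$ be the Ritz values of $M$ in $\mathrm{range}(W_qG)$. Under (5), Algorithm 2 returns*
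$$\hat\theta_i=\theta_i+O^*(\nu),\qquad\hat U^{\mathrm T}\hat U=I+O^*(\nu),\qquad\hat U^{\mathrm T}M\hat U=\mathrm{diag}(\theta_1,\dots,\theta_k)+O^*(\nu).$$

*Proof.* We show by induction that $E$ is a $(d/2)$-predictor when iteration $d$ starts. This holds for $d=2$.

Since $2d+3\le8(d/2)$, Proposition 2 gives $\hat F=F+O^*(\nu)$. Proposition 3 then gives $\hat h=h+O^*(\nu)$ and $\hat f=Fh+O^*(\nu)$. Formula (7) is a sum of $O(d^2)$ products of moderate matrices. Hence
$$\hat H_t=Q_d^{\mathrm T}X_t+O^*(\nu)=(E^{(d)}F)_t+O^*(\nu).$$
The truncation of $E^{(d)}$ is feasible in (12). For large $C_2$, its objective value is at most
$$O^*(\nu^2)+\nu\sum_{t<d}\|E^{(d)}_t\|_F^2\le\nu\Big(1+\sum_{t<d}\|E^{(d)}_t\|_F^2\Big).$$
By (9), the minimizer satisfies $\|E'\|_d\le K-1$ and $\|(E'-E^{(d)})F\|_d=O^*(\sqrt\nu)$. Proposition 2(a) gives $F^{(d)}\equiv F\,(EF^{(d)})\pmod{z^d}$, and the second factor is moderate. Therefore
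$$\|E'F^{(d)}-I\|_d=\|(E'-E^{(d)})F^{(d)}\|_d=O^*(\sqrt\nu).$$
The normal equations of (12) have condition number $O^*(1/\nu)$, so $E'$ can be computed to within $\nu$. For large $C_2$, the computed minimizer is a $d$-predictor.

The number $K$ was fixed in (9) before any predictor was computed. The estimates in an iteration depend on earlier iterations only through the definition of a predictor. So the same constants, and the same $C_2$, serve for all $d$.

For $d=q$, Step 7 uses the records up to time $2q+2$, and it computes both matrices with error $O^*(\nu)$. The matrix $Q_q$ is moderate, and $\sigma_{\min}(Q_q)\ge1/\|G\|$. So $Z$ is moderate and diagonalizes the exact pair up to $O^*(\nu)$. By Propositions 2 and 3, Step 9 returns $Q_qZ(:,1\!:\!k)+O^*(\nu)$. ∎

### 3.5 Dynamic Shifts and Accuracy Control

It remains to choose $\tau$ and $q$ without knowing the spectrum. Algorithm 3 maintains an enclosure $\mu\le\lambda_l\le\mu e^\delta$. It uses the last Ritz value to halve $\delta$ in each round, and it keeps the same $G$ throughout.

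**Algorithm 3** Randomized SVD without orthonormalization

*Input:* $A$, $k$, $\epsilon$, $\kappa$
*Output:* $\hat U\in\mathbb R^{m\times k}$, $\hat\Sigma\in\mathbb R^{k\times k}$, $\hat V\in\mathbb R^{n\times k}$

1. Draw $G$ as in Lemma 1, and set $\mu=\kappa^{-2}$, $\delta=2\log\kappa$
2. **loop**
3. $\quad\tau=\mu e^{-\delta}$, and $q=$ the least power of two with $q\max(\delta,\sqrt\delta)\ge C_1L$
4. $\quad$Compute $\hat\theta_1,\dots,\hat\theta_l$ and $\hat U$ by Algorithm 2
5. $\quad$**if** $\delta\le\epsilon$ **or** $\hat\theta_k>e^\delta\hat\theta_l$ **then break**
6. $\quad\mu=e^{-\delta/8}\hat\theta_l$, and then $\delta=\delta/2$
7. **end loop**
8. $\hat\Sigma=\mathrm{diag}(\hat\theta_1,\dots,\hat\theta_k)^{1/2}$, $\ \hat V=A^{\mathrm T}\hat U\hat\Sigma^{-1}$

**Theorem 1.** *Let $A,k,\epsilon,\kappa$ be as in Section 2.1, and put*
$$g=1-\frac{\sigma_{k+1}^2}{\sigma_k^2},\qquad p=\frac{L}{\sqrt{\max(\epsilon,g)}}\le\frac{L}{\sqrt\epsilon}.$$
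*With probability at least $0.99$, Algorithm 3 has the following properties when run on numbers of $O(L)$ bits.*

*(a) Its output satisfies (2) and (3). Both $\|\hat U^{\mathrm T}\hat U-I\|$ and $\|\hat V^{\mathrm T}\hat V-I\|$ are at most $e^{-10L}$.*

*(b) It multiplies $A$ and $A^{\mathrm T}$ with $O(p)$ blocks of at most $k+1$ vectors.*

*(c) It performs $O(pkN+p^3k^3)$ operations, and it stores $O(k(m+n)+p^2k^2)$ numbers besides $A$.*

The proof is in Appendix A.

**Remark.** The columns of the block do not interact in Algorithm 1. Processing them one at a time reduces the working storage, apart from $A$ and the output, to $O(m+n+p^2k^2)$ numbers. The operation count is unchanged.

## 4 Performance Analysis

### 4.1 Comparison of Costs

Table 1 lists gap-independent bounds, with logarithmic factors omitted in the two middle columns. Only Algorithm 3 has no term in which a dimension of $A$ multiplies a superlinear power of $k$.

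**Table 1.** Costs of algorithms for the truncated SVD.

| Method | Passes | Operations | Arithmetic |
|---|---|---|---|
| Power iteration [2] | $1/\epsilon$ | $(kN+mk^2)/\epsilon$ | exact |
| Block Krylov [2] | $1/\sqrt\epsilon$ | $kN/\sqrt\epsilon+mk^2/\epsilon+k^3/\epsilon^{3/2}$ | exact |
| Stable LazySVD [9] | $k/\sqrt\epsilon$ | $kN/\sqrt\epsilon+m\cdot\mathrm{poly}(k)$ | logarithmic precision |
| Algorithm 3 | $1/\sqrt\epsilon$ | $kN/\sqrt\epsilon+k^3/\epsilon^{3/2}$ | logarithmic precision |

If $pk\le\sqrt N$, the whole of Algorithm 3 costs a constant multiple of its sparse products. If in addition $\mathrm{nnz}(A)=O(m+n)$ and $\epsilon$ is fixed, its bit complexity is within a factor $L^{O(1)}$ of the size of its output.

### 4.2 A Lower Bound for Scalar Filters

A better choice of shifts cannot replace the feedback in Algorithm 1. To state this precisely, consider a *filter method*. It starts from a standard Gaussian block $X_0\in\mathbb R^{m\times l}$, where now $l\ge k$ is arbitrary, and computes
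$$X_j=\big(\pi_j(M)(X_{j-1}+\Delta_j)+\Delta'_j\big)R_j,\qquad j=1,\dots,r.$$
It returns the $k$ leading Ritz vectors of $\mathrm{range}(X_r)$.

The real polynomials $\pi_j$ and the $l\times l$ matrices $R_j$ may be chosen adaptively, with full knowledge of $M$. Multiplication by $R_j$ covers orthonormalization by QR, normalization by LU or a Gram matrix, and sketched versions of these. The shifted power iteration of [1] has $\pi_j(\lambda)=\lambda-\alpha_j$. The total degree is $q=\sum_j\deg\pi_j$.

The errors are chosen after $\pi_j$. They are *admissible at $b$ bits*, where $b\ge1$, if each column of $\Delta_j$ and $\Delta'_j$ has norm at most $2^{-b}$ times that of the column to which it is added. Algorithm 3 tolerates errors of this kind at every step with $b=O(L)$.

**Theorem 2.** *Let $m$ be sufficiently large, $0<\epsilon\le1/4$, and $(\epsilon^{-1}\log m)^2\le k\le l\le m^{1/4}$. There is a matrix $M\succeq0$ with $\lambda_1=2$ and $\lambda_{k+1}=1$ for which the following holds with probability at least $0.99$ over $X_0$. If a filter method attains (2) for all errors admissible at $b$ bits, then its error-free run satisfies*
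$$q\ge\frac{\log m}{640\,\epsilon}\qquad\text{or}\qquad qrb\ge\frac{\log^2m}{19200\,\epsilon}.$$

The proof is in Appendix B. The first alternative is the rate of unaccelerated power iteration. For small $\epsilon$, a filter method with $q=O(\log(m)/\sqrt\epsilon)$ and $b=O(\log m)$ must therefore recombine its block $\Omega(1/\sqrt\epsilon)$ times. Algorithm 3 has the same degree and word length, and it never recombines its block.

## 5 Conclusions

Orthonormalization is not needed for a numerically stable truncated SVD at the block Krylov rate. Its role can be taken by small inputs that enter through a sparse sketch, and these inputs can be learned while the degree is doubled. Scalar shifts and filters cannot achieve the same.

The result is asymptotic. The constant in the word length that our proof yields is large, and we report no experiments. Whether a version of Algorithm 3 is competitive in double precision remains open. The systems (10) and (12) have block Toeplitz structure, which may allow the term $p^3k^3$ to be reduced.

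## A The Proof of Theorem 1

Condition on the event of Lemma 1, and take $C_1\ge4$. Consider a round that starts with $\mu\le\lambda_l\le\mu e^\delta$, as the first round does. Every round has $\epsilon/2<\delta\le2\log\kappa$. Put $\bar\delta=\max(\delta,\sqrt\delta)$. Then $q\ge2$ and $C_1L\le q\bar\delta\le2C_1L$.

**Assumption (5) holds.** We have $\tau\ge\lambda_le^{-2\delta}\ge\kappa^{-6}$, so $J$ is moderate. So is $q$.

Let $\psi(s)=\operatorname{arccosh}(2e^s-1)$ for $s\ge0$, and $\psi(s)=0$ otherwise. Then $\gamma_i=\psi(\log(\lambda_i/\tau))$. For $s>0$,
$$\max(1,s^{-1/2})\le\psi'(s)=(1-e^{-s})^{-1/2}\le1+s^{-1/2}. \tag{13}$$
Since $\delta\le\log(\lambda_l/\tau)\le2\delta$, we get $\gamma_{l+1}\le\psi(2\delta)\le5\bar\delta$. Thus $q\gamma_{l+1}\le10C_1L$, and Proposition 4 applies.

**The Ritz values.** Call an index $i$ *central* if $e^{-\delta/4}\lambda_l\le\lambda_i\le e^{\delta/4}\lambda_l$. Let $k_0\le k$ be the number of eigenvalues above this interval. Let $n_0$ be the number of central indices greater than $l$, and let $\omega=2\sinh(\delta/4)\lambda_l$ be the length of the interval.

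The range of $W_qG$ equals that of
$$W_qG\Gamma^{-1}\mathrm{diag}(w_1,\dots,w_l)^{-1}=U+R,$$
where $U^{\mathrm T}R=0$ and
$$u_j^{\mathrm T}Re_i=\frac{w_j}{w_i}\,u_j^{\mathrm T}G\Gamma^{-1}e_i\qquad(i\le l<j).$$
Unless both $i$ and $j$ are central, (13) gives $\gamma_i-\gamma_j\ge(\delta/4)\psi'(3\delta)\ge\bar\delta/7$. By (4) we then have $w_j/w_i\le(2q+3)e^{-C_1L/7}$.

Let $R'$ be obtained from $R$ by deleting these entries. The bound $\|G\Gamma^{-1}\|\le m^{O(1)}$ does not depend on $C_1$. Hence $\|R-R'\|\le e^{-20L}$ for a large absolute $C_1$.

Let $\theta'_1\ge\dots\ge\theta'_l$ be the Ritz values in $\mathrm{range}(U+R')$. Both $U+R$ and $U+R'$ have smallest singular value at least 1, and $\|M\|\le1$. So $|\theta_i-\theta'_i|\le4e^{-20L}$.

The space $\mathrm{range}(U+R')$ is the direct sum of $\mathrm{span}(u_1,\dots,u_{k_0})$ and a subspace of codimension $n_0$ in the span of the central eigenvectors. Therefore
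$$\theta'_i=\lambda_i\quad(i\le k_0),\qquad e^{-\delta/4}\lambda_l\le\theta'_i\le\lambda_i\quad(i\le l),\qquad\sum_{i\le l}(\lambda_i-\theta'_i)\le n_0\omega. \tag{14}$$
To see the last bound, consider the orthogonal complement of that subspace within the central span. The sum equals the trace of $M$ on this complement minus the sum of the $n_0$ central eigenvalues with index greater than $l$.

Let $\tilde U$ be the orthonormal polar factor of $\hat U$, and put $\zeta=5e^{-20L}$. By Proposition 4, for large $C_2$, the numbers $\hat\theta_i$ ($i\le l$) and $\|A^{\mathrm T}\hat u_i\|^2$, $\|A^{\mathrm T}\tilde u_i\|^2$ ($i\le k$) are within $\zeta$ of $\theta'_i$. Note that $k\zeta\le\epsilon\kappa^{-3}/100$.

**The enclosure and the stopping rule.** Since $\theta'_i\ge\kappa^{-3}$ and $\delta>\epsilon/2$, each ratio $\hat\theta_i/\theta'_i$ lies in $[e^{-\delta/16},e^{\delta/16}]$. With (14), this gives
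$$e^{-\delta/16}\hat\theta_l\le\lambda_l\le e^{5\delta/16}\hat\theta_l.$$
So Step 6 restores the enclosure with $\delta/2$, with room for rounding.

If $\hat\theta_k>e^\delta\hat\theta_l$, the same bounds give $\lambda_k>e^{\delta/2}\lambda_l$, so $k_0=k$. Conversely, if $\lambda_k>e^{2\delta}\lambda_l$, then $\theta'_k=\lambda_k$ and the test in Step 5 succeeds. Since $\log(\lambda_k/\lambda_l)\ge g$, the last round has $\delta\ge\max(\epsilon,g)/4$.

**Accuracy.** In the last round either $k_0=k$, or $\delta\le\epsilon$ and hence $\omega\le0.51\epsilon\lambda_l$. In both cases (14) gives (2).

For the Frobenius norm,
$$\|A-\tilde U\tilde U^{\mathrm T}A\|_F^2-\|A-A_k\|_F^2\le\sum_{i\le k}(\lambda_i-\theta'_i)+k\zeta.$$
If $k_0=k$, the sum vanishes. Otherwise it is at most $0.51\epsilon n_0\lambda_l$, while $\|A-A_k\|_F^2\ge(1+e^{-1/4}n_0)\lambda_l$. In both cases the right side is at most $\epsilon\|A-A_k\|_F^2$.

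For the spectral norm we use an argument from [23, 2]. Let $B$ be the projection of $A$ onto the first $k_0$ columns of $\tilde U$. By (14),
$$\|A-B\|_F^2\le\sum_{i>k_0}\lambda_i+k\zeta.$$
Weyl's inequality gives $\sigma_j(A-B)\ge\sigma_{j+k_0}$ for every $j$. Subtracting the terms with $j\ge2$ yields
$$\|A-\tilde U\tilde U^{\mathrm T}A\|^2\le\|A-B\|^2\le\lambda_{k_0+1}+k\zeta\le(1+\epsilon)\lambda_l.$$

Finally, $\hat U\hat\Sigma\hat V^{\mathrm T}=\tilde U\tilde U^{\mathrm T}A+O^*(\nu)$ and $\sqrt{1+\epsilon}\le1+\epsilon/2$. This proves (3). The orthogonality bounds follow from Proposition 4, since $\hat\Sigma^{-1}$ is moderate.

**Cost.** One call of Algorithm 2 takes $\sum_d(2d+3)+q+1=O(q)$ steps of the recurrence. The products with $J$, $G$ and $G^{\mathrm T}$ in a step cost $O(lN+l^3\log l)$.

In iteration $d$, the convolutions, the sums (7), and the systems (10) and (12) cost $O(d^3l^3)$ operations and $O(d^2l^2)$ storage. Step 8 costs $O(l^3L)$.

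There are $O(L)$ rounds, and $\bar\delta$ decreases by a factor of at least $\sqrt2$ in each. So the degrees $q$ sum to $O(p)$. Since $p\ge L$, the total is $O(pkN+p^3k^3)$. Only a constant number of states is kept at any time. This proves (b) and (c). ∎

## B The Proof of Theorem 2

We use three classical facts about a polynomial $\pi$ of degree at most $q$; see [24] for the last two.

- *Markov's inequality.* On an interval of length $a$, $\max|\pi'|\le(2q^2/a)\max|\pi|$.
- *The Bernstein–Walsh inequality.* If $S$ is a finite union of intervals, then $\log|\pi(z)|\le\log\max_S|\pi|+q\,g_S(z)$, where $g_S$ is the Green function of its complement with pole at infinity.
- *The two-constants theorem.* In a bounded domain, $\log|\pi|$ is at most the average of its boundary values with respect to harmonic measure.

**The matrix.** Put $\eta=2\epsilon$. Let $\lambda_1,\dots,\lambda_k$ be equally spaced from 2 down to $1+\eta$. Spread the other eigenvalues as evenly as possible over $k$ equally spaced points of $[0,1]$, including both ends. Each of these points has multiplicity at least $m^{3/4}/2$.

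By standard Gaussian bounds [3], two things hold with probability at least $0.99$. First, $\|u_k^{\mathrm T}X_0\|\le20\sqrt l$. Second, the projection of $X_0$ onto each of the $k$ lower eigenspaces has smallest singular value at least $m^{3/8}/2$. Condition on this event.

**Each filter has limited range.** In the error-free run, every $j$ satisfies
$$\max_i|\pi_j(\lambda_i)|\le4^b|\pi_j(\lambda_k)|. \tag{15}$$
Suppose not, and let $i\ne k$ attain the maximum. Let $\Delta_j$ add $\pm2^{-b}\|x\|u_i$ to each column $x$, with the sign of $u_i^{\mathrm T}x$. After filtering, the column has norm at least $2^{-b}|\pi_j(\lambda_i)|\|x\|$. Its component along $u_k$ is at most $|\pi_j(\lambda_k)|\|x\|$, so an admissible $\Delta'_j$ deletes it.

With no further errors, $X_r$ is orthogonal to $u_k$. Its $k$-th Ritz value is then at most 1, which contradicts (2).

**The product of the filters must amplify.** Let $\pi=\prod_j\pi_j$. In the error-free run, $\mathrm{range}(X_r)\subseteq\mathrm{range}(\pi(M)X_0)$. By (2), the $k$-th Ritz value is at least $1+\epsilon$. So there is a unit vector $x=\pi(M)X_0a$ that is orthogonal to $u_1,\dots,u_{k-1}$ and has $x^{\mathrm T}Mx\ge1+\epsilon$. This forces $(u_k^{\mathrm T}x)^2\ge1/2$. Comparing the components of $x$ gives
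$$|\pi(1+\eta)|\ge\frac{m^{1/4}}{40}\max_{i>k}|\pi(\lambda_i)|.$$

Assume $q<\log(m)/(640\epsilon)$, so that $q^2\le(k-1)/2$. By Markov's inequality, the maximum of $|\pi|$ on each of $[0,1]$ and $[1+\eta,2]$ is at most twice its maximum on the eigenvalues there. Scale $\pi$ so that $\max_{[0,1]}|\pi|=1$. For large $m$,
$$\Lambda:=\log|\pi(1+\eta)|\ge\tfrac15\log m.$$
By (15), $\log|\pi|\le\Lambda+3rb$ on $[0,1]\cup[1+\eta,2]$.

**The trade-off.** In the gap of $[\eta,1]\cup[1+\eta,2]$, the Green function of this set is at most $\frac12\log\frac1{1-\eta}\le\eta$. On the disc $|z-1|\le R$, the Green function of $[0,2]$ is at most $\operatorname{arcsinh}R\le R$. For $R\ge\eta$, it follows that $\log|\pi|\le\Lambda+3rb+2qR$ on the disc.

For $\eta<R\le1$, slit the disc along $[1-R,1]$, where $\log|\pi|\le0$. Seen from $1+\eta$, the circle has harmonic measure $\frac4\pi\arctan\sqrt{\eta/R}\le2\sqrt{\eta/R}$. Hence
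$$\Lambda\le2\sqrt{\eta/R}\,\big(\Lambda+3rb+2qR\big). \tag{16}$$

Choose $\sqrt R=\Lambda/(16q\sqrt\eta)$. The assumption on $q$ gives $R\ge16\eta$. The Bernstein–Walsh inequality for $[0,1]$ gives $\Lambda\le2q\sqrt\eta$, so $R\le1$. Now (16) yields
$$\Lambda\le\frac\Lambda2+\frac{96\,qrb\,\eta}{\Lambda}+\frac\Lambda4.$$
Therefore $qrb\ge\Lambda^2/(384\eta)\ge\log^2(m)/(19200\,\epsilon)$. ∎
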